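# A SHORT CONVERGENCE PROOF FOR THE ADAME OPTIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AdamE is a variant of Adam with decay rates $\alpha_t=t/(1+t^2)$ and $\beta_t=1-\alpha_t$. Its principal guarantee is an explicit $O(\log T/\sqrt T)$ stationarity bound for smooth nonconvex objectives, under a condition that excludes gradient spikes. We give a self-contained proof of this bound in under a page. The two moment estimates use the same pair of weights in opposite order, and exchanging the weights bounds the step length in one line. A single telescoped descent inequality completes the argument. The resulting constants are no larger than the original ones, and the base step size is unrestricted. A few further lines remove the no-spike condition. We also derive the stated regret bound directly from the Cauchy–Schwarz inequality and sharpen it to $O(\sqrt T)$.

## 1 INTRODUCTION

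Adam (Kingma & Ba, 2014) divides a moving average of gradients by the square root of a moving average of their squares. With constant decay rates it can fail even on convex problems (Reddi et al., 2018). Anonymous (2026) proposed AdamE (Algorithm 1), in which both rates depend on the iteration number, and stated convex and nonconvex guarantees for it. We call that work the *source paper* and take its nonconvex result, Theorem 4, as its main theorem.

---

**Algorithm 1** AdamE, with the step size $\lambda/\sqrt t$ prescribed by the source paper's theorems

**Input:** $\theta_1\in\mathbb R^d$, $\lambda>0$, $\varepsilon>0$. Set $m_0=s_0=0$.

**for** $t=1,\dots,T$ **do**

1. Receive a gradient $g_t$ at $\theta_t$.
2. $\alpha_t=\frac{t}{1+t^2}$ and $\beta_t=1-\alpha_t$.
3. $m_t=\alpha_t m_{t-1}+\beta_t g_t$.
4. $s_t=\beta_t s_{t-1}+\alpha_t g_t^2$.
5. $\theta_{t+1}=\theta_t-\frac{\lambda}{\sqrt t}\,\frac{m_t}{\sqrt{s_t}+\varepsilon}$.

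**end for**

---

Much of the work in analyses of Adam-type methods goes into momentum. The moving average is expanded over past gradients to bound the step length. An auxiliary iterate or a summation by parts then recovers a descent direction. This raises the question: *does AdamE need either device?* It needs neither.

We contribute the following.

- **A short proof of the nonconvex theorem.** The entire argument is Lemma 1 together with Appendix C. It gives the source paper's bound without the restriction $\lambda<1/L$ (Theorem 2).
- **Removal of the no-spike condition.** The same bound, with the same constants, holds for all bounded unbiased stochastic gradients (Theorem 3).
- **Short proofs in the convex case.** The source paper's regret bound follows from one display. We also prove an $O(\sqrt T)$ bound (Theorem 1).

The printed statements leave three conventions implicit. Stationarity must be measured by the gradient of the expected objective, $\varepsilon$ must not be large relative to the gradient bound, and the diameter bound must cover the comparator. Appendix E shows that the printed bounds can fail without them.

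## 2 RELATED WORK

**Adaptive methods with monotone step sizes.** AdaGrad (Duchi et al., 2011) has nonincreasing coordinatewise step sizes. Reddi et al. (2018) secured this property for Adam in two ways: by a running maximum (AMSGrad), and by the second-moment rate $1-1/t$ (AdamNC). The source paper observes that AdamE has it too. We reprove that observation as Lemma 1(i).

**Nonconvex analyses with momentum.** Chen et al. (2019) and Zhou et al. (2024) apply smoothness along an auxiliary sequence of iterates. The former obtain the order $\log T/\sqrt T$ for a class that includes AdaGrad with momentum, so this order is not new. The closest work is Theorem 4 of Alacaoglu et al. (2020), a simplified analysis of AMSGrad whose bound has the same four kinds of terms as the source paper's. They replace the auxiliary sequence with a summation-by-parts identity and control the moment ratio by Hölder-type estimates. Like them, we apply smoothness at the actual iterates, and we use Young's inequality to produce the term of order $G^2/L$. We need neither their identity nor their ratio estimates. These savings come from AdamE's schedule: the earlier proofs cover constant momentum, and ours does not.

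**Simple proofs for AdaGrad and Adam.** Ward et al. (2020) and Défossez et al. (2022) decorrelate the step size from the current gradient through a conditional-expectation surrogate, which requires a separate lemma. With momentum, the latter also sample the output iterate nonuniformly. We use the standard alternative of substituting the previous step size and telescoping the error (Chen et al., 2019; Zhou et al., 2024; Wang et al., 2023). Our extensions use the usual AdaGrad sums (Duchi et al., 2011; Ward et al., 2020). Convexity of the square is also a known way to bound momentum; Hong & Lin (2024), for example, apply it to the expanded average.

## 3 THEORETICAL ANALYSIS

### 3.1 Preliminaries

Operations and inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Our $m_t,G,D$ are the source paper's $d_t,G_2,D_2$. Define the effective step size and the step by

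$$
\eta_t=\frac{\lambda}{\sqrt{t s_t}+\varepsilon\sqrt t},\qquad u_t=\eta_t m_t=\theta_t-\theta_{t+1}\qquad(t\ge1).
$$

Set $u_0=0$, and let every coordinate of $\eta_0$ equal $\lambda/\varepsilon$. The rates satisfy

$$
\alpha_1=\beta_1,\qquad \alpha_t\le\tfrac12\le\beta_t,\qquad \alpha_t\le\tfrac1t,\qquad \sum_{t\ge1}\alpha_t^2\le\tfrac14+\sum_{t\ge2}\tfrac1{t^2}<1. \tag{1}
$$

The source paper's no-spike condition is

$$
g_t^2\le c_0(t)\,s_{t-1}\quad(t\ge2),\qquad c_0(t)=\frac{2t^2-t+1}{t(t-1)}\in(2,\,3.5]. \tag{A1}
$$

### 3.2 Analysis of the Decay Rates

**Lemma 1** (Step sizes and step lengths). *(i) For every gradient sequence, $\eta_t\le\eta_{t-1}$ for all $t\ge1$. (ii) Under (A1),*

$$
\sum_{t=1}^T\|u_t\|^2\le4d\lambda^2(1+\log T). \tag{2}
$$

*Proof.* (i) Since $\alpha_t\le1/t$, we have $ts_t\ge t\beta_ts_{t-1}\ge(t-1)s_{t-1}$. So the denominator of $\eta_t$ is nondecreasing, and it is at least $\varepsilon$.

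(ii) We show $m_t^2\le4s_t$ by induction from $m_0=s_0=0$. By convexity of the square,

$$
m_t^2\;\le\;\alpha_t(4s_{t-1})+\beta_tg_t^2\;\le\;\beta_t(4s_{t-1})+\alpha_tg_t^2\;\le\;4s_t. \tag{3}
$$

The middle step exchanges the weights, which adds $(\beta_t-\alpha_t)(4s_{t-1}-g_t^2)$. This is zero for $t=1$ and nonnegative for $t\ge2$ by (A1). Hence $\|u_t\|^2\le4d\lambda^2/t$, and summing gives (2). ∎

## 4 CONVERGENCE ANALYSIS FOR THE CONVEX CASE

Let $f_1,\dots,f_T$ be convex and $g_t=\nabla f_t(\theta_t)$. For a comparator $\theta^*$, write

$$
R(T)=\sum_{t=1}^T\big[f_t(\theta_t)-f_t(\theta^*)\big],\qquad S_T=\sum_{i=1}^d\|g_{1:T,i}\|,
$$

where $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$.

**Theorem 1** (Regret bounds). *If $\|\theta_t-\theta^*\|\le D$ for $1\le t\le T$, then*

$$
R(T)\le D\sqrt T\,S_T\le\sqrt T(1+\log T)\Big(\frac{2D^2}{\lambda}+12\sqrt2\,\lambda\Big)S_T, \tag{4}
$$

*and also*

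$$
R(T)\le\Big(\frac{D^2}{2\lambda}+2\lambda+3D\Big)S_T+\frac{d\varepsilon D^2\sqrt T}{2\lambda}. \tag{5}
$$

The last expression in (4) is the bound in the source paper's Theorem 3. Its proof uses no property of the algorithm. When $\|g_t\|\le G$ we have $S_T\le G\sqrt{dT}$, and this order can be attained. Thus (4) alone does not give sublinear regret, whereas (5) gives $O(\sqrt T)$. Appendix B proves both bounds.

## 5 CONVERGENCE ANALYSIS FOR THE NONCONVEX CASE

Let $f(\theta)=\mathbb E_\xi f(\theta;\xi)$ be bounded below, and put $\Delta=f(\theta_1)-\inf f$. For constants $L,G>0$, assume

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad(x,y\in\mathbb R^d), \tag{6}
$$

$$
\mathbb E[g_t\mid g_1,\dots,g_{t-1}]=\nabla f(\theta_t),\qquad\|g_t\|\le G\quad\text{almost surely}. \tag{7}
$$

**Theorem 2** (Stationarity bound). *Assume (6), (7) and (A1). For all $\lambda,\varepsilon>0$ and $T\ge1$,*

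$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2<\frac{G+\varepsilon}{\lambda\sqrt T}\Big(\frac{G^2}{2L}+2\Delta+\frac{2\lambda G^2d}{\varepsilon}+12\,dL\lambda^2(1+\log T)\Big). \tag{8}
$$

The source paper's Theorem 4 additionally assumes $\lambda<1/L$ and asserts the upper bound

$$
\frac{2G}{\lambda\sqrt T}\Big(\frac{G^2\sqrt d}{2L}+2\Delta+\frac{2\lambda G^2d}{\varepsilon}+16\,dL\lambda^2(1+\log T)\Big). \tag{9}
$$

Whenever $\varepsilon\le G$, inequality (8) implies this bound term by term. For the source paper's choice of $\varepsilon$, this means $G\ge10^{-8}$. For smaller $G$ the bound (9) can be false (Appendix E), while (8) remains valid. Appendix C proves Theorem 2 from Lemma 1 alone.

Condition (A1) is restrictive. For example, it forces a coordinate whose first gradient vanishes to have zero gradient forever. It can be dropped at no cost in the constants.

**Theorem 3** (Stationarity with arbitrary spikes). *Inequality (8) holds under (6) and (7) alone.*

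The proof is in Appendix D.

## 6 CONCLUSION

AdamE's nonconvex guarantee rests on three elementary features of its schedule. The bound $\alpha_t\le1/t$ makes the step sizes monotone. The opposite ordering of the weights bounds the step lengths. Square summability of $\alpha_t$ lets momentum be treated as an error term in the ordinary descent inequality. With one further inequality, the no-spike condition disappears and the regret is $O(\sqrt T)$. These results concern the step size $\lambda/\sqrt t$. We have not revisited the source paper's experiments or its claims about fixed-rate Adam.

## APPENDIX A: AN AUXILIARY LEMMA FOR THE EXTENSIONS

This lemma is used for (5) and Theorem 3. The proofs of (4) and Theorem 2 do not need it.

**Lemma A.1** (Weighted momentum sums). *Fix a coordinate and put $v_t=ts_t$. For every gradient sequence and all weights $w_1\ge\dots\ge w_T\ge0$,*

$$
\sum_{t=1}^Tw_tm_t^2\le2\sum_{t=1}^Tw_t(v_t-v_{t-1}),\qquad\text{and}\qquad v_T\le\sum_{t=1}^Tg_t^2. \tag{10}
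$$

*Proof.* We have $v_t-v_{t-1}=(1-t\alpha_t)s_{t-1}+t\alpha_tg_t^2$ and $\beta_t\le t\alpha_t\le1$. Therefore

$$
m_t^2\le\alpha_tm_{t-1}^2+\beta_tg_t^2\le\tfrac12m_{t-1}^2+v_t-v_{t-1}. \tag{11}
$$

Multiply by $w_t$ and sum. Since $m_0=0$ and the weights are nonincreasing, $\sum_tw_tm_{t-1}^2\le\sum_tw_tm_t^2$. Rearranging gives the first claim.

For the second, note that $s_t/\alpha_t=(1/\alpha_t-1)s_{t-1}+g_t^2$, and that $1/\alpha_t-1=t-1+1/t\le1/\alpha_{t-1}$ for $t\ge2$. Starting from $s_1/\alpha_1=g_1^2$, induction gives $v_T\le s_T/\alpha_T\le\sum_tg_t^2$. ∎

**Remark.** The source paper's other two bounds for AdamE also follow. By (11) and induction, $m_t^2\le v_t$. So $t$ steps move the iterate by at most $\lambda\sqrt d\,t$, which gives the AdamE bound of its Theorem 1. Taking $w_t=(v_t+\delta)^{-1/2}$ in (10) and letting $\delta\downarrow0$ gives $\sum_tm_{t,i}^2/\sqrt{ts_{t,i}}\le4\|g_{1:T,i}\|$, with $0/0=0$. This implies its Theorem 2.

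## APPENDIX B: PROOF OF THEOREM 1

**Proof of (4).** By convexity and the Cauchy–Schwarz inequality,

$$
R(T)\le\sum_{t=1}^T\langle g_t,\theta_t-\theta^*\rangle\le D\sum_{t=1}^T\|g_t\|\le D\sqrt T\Big(\sum_{i=1}^d\|g_{1:T,i}\|^2\Big)^{1/2}\le D\sqrt T\,S_T.
$$

The second inequality in (4) follows from $D\le D^2/(2\lambda)+\lambda/2$. ∎

**Proof of (5).** Fix a coordinate $i$ and suppress it. Put $x_t=\theta_t-\theta^*$ and $\gamma=\|g_{1:T,i}\|$, so that $\sqrt{v_T}\le\gamma$ by (10). From $x_{t+1}=x_t-\eta_tm_t$ and $g_t=m_t+\alpha_t(g_t-m_{t-1})$,

$$
g_tx_t=\frac{x_t^2-x_{t+1}^2}{2\eta_t}+\frac{\eta_tm_t^2}{2}+\alpha_t(g_t-m_{t-1})x_t.
$$

We sum each term over $t\le T$.

- Since $1/\eta_t$ is nondecreasing and $x_t^2\le D^2$ for $t\le T$, the first sum is at most $D^2/(2\eta_T)\le D^2(\gamma+\varepsilon\sqrt T)/(2\lambda)$.
- By (10) with $w_t=\eta_t$, the second is at most $\sum_t\eta_t(v_t-v_{t-1})\le2\lambda\sum_t(\sqrt{v_t}-\sqrt{v_{t-1}})\le2\lambda\gamma$.
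- By (10) with $w_t=1$, we have $\sum_tm_t^2\le2\gamma^2$. Cauchy–Schwarz and (1) then bound the third by $(1+\sqrt2)D\gamma\le3D\gamma$.

Adding over the coordinates proves (5). ∎

## APPENDIX C: PROOF OF THEOREM 2

Write $h_t=\nabla f(\theta_t)$, so that $\|h_t\|\le G$ by (7). Split the step as

$$
u_t=\beta_t\eta_{t-1}g_t-\beta_t(\eta_{t-1}-\eta_t)g_t+\alpha_t\eta_tm_{t-1}.
$$

Since $0\le\eta_t\le\eta_{t-1}$, the last two terms satisfy

$$
|\langle h_t,\beta_t(\eta_{t-1}-\eta_t)g_t\rangle|\le G^2\big(\|\eta_{t-1}\|_1-\|\eta_t\|_1\big),
$$

$$
|\langle h_t,\alpha_t\eta_tm_{t-1}\rangle|\le\alpha_tG\|u_{t-1}\|\le\frac{\alpha_t^2G^2}{4L}+L\|u_{t-1}\|^2.
$$

Smoothness (6) gives $\langle h_t,u_t\rangle\le f(\theta_t)-f(\theta_{t+1})+\frac L2\|u_t\|^2$. Substitute the splitting and sum over $t\le T$. The values of $f$ and the norms $\|\eta_t\|_1$ telescope. Using $\|\eta_0\|_1=\lambda d/\varepsilon$, $u_0=0$ and $\sum_t\alpha_t^2<1$, we obtain

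$$
\sum_{t=1}^T\beta_t\langle h_t,\eta_{t-1}g_t\rangle<\Delta+\frac{\lambda G^2d}{\varepsilon}+\frac{G^2}{4L}+\frac{3L}{2}\sum_{t=1}^T\|u_t\|^2. \tag{12}
$$

By (2), the last term is at most $6dL\lambda^2(1+\log T)$.

Both $h_t$ and $\eta_{t-1}$ are determined by $g_1,\dots,g_{t-1}$. Also $s_T\le G^2$, because $s_T$ is a convex combination of $0,g_1^2,\dots,g_T^2$. Hence $\eta_{t-1}\ge\eta_T\ge\lambda/((G+\varepsilon)\sqrt T)$. By (7) and $\beta_t\ge\frac12$,

$$
\mathbb E\big[\beta_t\langle h_t,\eta_{t-1}g_t\rangle\big]=\beta_t\,\mathbb E\langle h_t,\eta_{t-1}h_t\rangle\ge\frac{\lambda}{2(G+\varepsilon)\sqrt T}\,\mathbb E\|h_t\|^2.
$$

Taking expectations in (12) and multiplying by $2(G+\varepsilon)/(\lambda\sqrt T)$ gives (8). ∎

## APPENDIX D: PROOF OF THEOREM 3

If $\sqrt T\le1+G/\varepsilon$, the third term on the right of (8) contributes at least $2G^2$. The left side is at most $G^2$, so (8) holds.

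Otherwise $1+TG^2/\varepsilon^2\le T(1+G/\varepsilon)^2<T^2$. In each coordinate, apply (10) with $w_t=\eta_t^2\le\lambda^2/(v_t+\varepsilon^2)$. Using $1-a/b\le\log(b/a)$ for $a,b>0$, and $v_T\le TG^2$, we get

$$
\sum_{t=1}^Tu_t^2\le2\lambda^2\sum_{t=1}^T\frac{v_t-v_{t-1}}{v_t+\varepsilon^2}\le2\lambda^2\log\Big(1+\frac{TG^2}{\varepsilon^2}\Big)\le4\lambda^2\log T.
$$

Summing over the coordinates gives (2). Appendix C used (A1) only through (2), so (8) follows. ∎

## APPENDIX E: WHY THE CONVENTIONS ARE NEEDED

All examples have $d=1$, $\theta_1=0$ and $\varepsilon=10^{-8}$. In the first two, $|g_t|$ is nonincreasing. Induction then gives $s_t\ge g_t^2/2$, so $g_t^2\le2s_{t-1}$ for $t\ge2$ and (A1) holds.

**The gradient must be that of the expected objective.** The source paper prints $\nabla f(\theta_t;\xi)$ and $f(\theta_1;\xi)$ in its bound, which we read as $\nabla f(\theta_t)$ and $f(\theta_1)$. Take $f(\theta;\xi)=\xi\theta$ with $\xi$ uniform on $\{-1,1\}$, and let $G=L=1$ and $\lambda=1/2$. Every sample gradient has squared norm $1$, whereas (9) tends to zero.

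**The prefactor $2G$ requires a restriction on $\varepsilon/G$.** Take exact gradients of $f(\theta)=G\sin(\max\{\theta,-\pi/2\})$, with $G=10^{-12}$, $\lambda=1$ and $T=10^6$. Here $L=\Delta=G$, so $\lambda<1/L$. On $(-\infty,0]$ the derivative is nonnegative and nondecreasing, so both $\theta_t$ and $g_t\ge0$ are nonincreasing.

Since $|u_t|\le G/(\varepsilon\sqrt t)$, we have $|\theta_t|\le2\sqrt T\,G/\varepsilon=0.2$ for $t\le T$. The average squared gradient is therefore at least $G^2\cos^2(0.2)>0.96\,G^2$. But (9) equals

$$
\frac{G^2}{\sqrt T}\Big(37+32\log T+\frac{4G}{\varepsilon}\Big)<0.48\,G^2.
$$

**The diameter must cover the comparator.** The source paper's regret theorem explicitly bounds only the distances between iterates. Take $T=1$, $f_1(\theta)=\sqrt{1+(\theta-M)^2}$ and $\theta^*=M$. That hypothesis holds with $D=1$, and $S_1\le1$. Yet $R(1)=\sqrt{1+M^2}-1$ is unbounded in $M$.
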